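# Robust Stochastic Lot-Sizing with Varying Prices: Sharp Bounds on the Value of Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Klabjan, Simchi-Levi and Song showed that a state-dependent $(s,S)$ policy is the best deterministic policy in a minimax lot-sizing model built on history-dependent histograms. We determine how much randomized orders can improve on this policy when demand does not react to orders. The model has backlogging, zero lead time, a single setup cost, and positive unit prices that vary over time. If the discounted prices differ by a factor of at most $\Lambda$, the largest possible ratio of the deterministic to the randomized worst-case cost is $(1+o(1))\ln\ln\Lambda$. Over instances with $T$ periods, the largest ratio lies between $(\frac12-o(1))\log_2T$ and $(1+o(1))\ln T$. The upper bounds come from a derandomization that is valid on every demand path. The lower bounds use specially constructed history-dependent histograms, and they hold for any fixed positive chi-square threshold and arbitrarily large samples. If the threshold may be large, merely interchanging the minimum and the maximum in the optimality equation can lower its value by a factor of order $\log T$, and this order is best possible.

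## 1. Introduction

Robust inventory models are meant for a manager who has demand data but no demand distribution. In the model of Klabjan et al. (2013), the data for each period form a histogram, which may depend on the demand observed so far. An adversary selects any distribution that passes the chi-square test for this histogram, and the manager minimizes the worst-case expected cost. The optimal policy is of the $(s,S)$ type, as it is when the distribution is known.

The adversary in that model moves after seeing the order. For a deterministic policy this is immaterial, because the order can be computed from the demand history. It matters once the manager may randomize. If the ambiguity only expresses ignorance about an exogenous demand process, then the process cannot depend on her coin tosses.

Without a setup cost, randomization gains nothing. All costs are convex, so a random order can be replaced by its mean. With a setup cost this argument fails, since the mean of many policies that seldom order may order in every period. One can try to combine these small orders into a few large ones. When prices vary, however, a postponed purchase may become much more expensive.

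In this paper we measure the resulting gap. Let $V$ be the worst-case cost of the optimal $(s,S)$ policy, and let $W$ be the best worst-case cost of a randomized policy against exogenous demand. The value $W$ is also the largest optimal cost of a Bayesian inventory model consistent with the histograms. Let $\Lambda$ be the ratio of the highest to the lowest discounted unit price. We make two contributions.

First, we bound the possible improvement. Round each discounted price up to a power of two, and let $L$ be the number of distinct values obtained. Every randomized policy can be replaced by a deterministic one that costs at most $\ln L+O(\sqrt{\ln L})$ times as much on every demand path. Hence $V/W$ is at most $(1+o(1))\ln\ln\Lambda$ and at most $(1+o(1))\ln T$. For a fixed price spread, it is bounded independently of the horizon, the histograms and the other costs.

Second, we construct chi-square instances showing that the bounds in $L$ and $\Lambda$ are sharp, including the leading constant. In terms of the horizon, we obtain the ratio $(\frac12-o(1))\log_2T\approx0.72\ln T$. Thus the optimal $(s,S)$ policy is not within any constant factor of the best randomized policy, even though the setup cost never changes. With a large test threshold, a gap of order $\log T$ persists when the adversary sees everything except the current order. All these examples use the model's freedom to let a histogram depend arbitrarily on past demand.

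Section 2 defines the values to be compared. Section 3 proves the upper bound, and Section 4 contains the examples. Section 5 lists extensions and open questions. One technical proof is in the appendix. We first review related work.

### 1.1 Literature Review

Scarf (1960) proves that $(s,S)$ policies are optimal for known demand distributions. Notzon (1970) and Ahmed et al. (2007) obtain the same structure for minimax and coherent risk criteria, and Klabjan et al. (2013) extend it to history-dependent sets of distributions. The underlying recursion is the robust dynamic program of Iyengar (2005) and Nilim and El Ghaoui (2005).

It is known that randomization can help under ambiguity. Wiesemann et al. (2013) show this for robust Markov decision processes, and Delage et al. (2019) study the risk criteria for which it happens. Two works are closest to ours. Delage and Saif (2022) bound the benefit in mixed-integer distributionally robust problems by the benefit of a convex relaxation. In our problem, the analogous averaging argument gives only $V\le W+KT$, where $K$ is the setup cost. Shapiro and Li (2024) treat history-dependent ambiguity sets. They characterize the optimality of deterministic policies by a saddle point condition, which they verify for inventory models without setup costs. We know of no published result showing that $V/W$ is unbounded for a single setup cost, or determining its growth.

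Several of our tools come from online computation. Ben-David et al. (1994) compare adversaries that do and do not see random choices. Our exponential potential follows the idea behind the deterministic online set cover algorithm of Alon et al. (2009). The nested construction in Section 4.2 resembles the lower bounds of Meyerson (2005) for parking permits, and the search tree in Section 4.3 is a mistake tree in the sense of Littlestone (1988). Unlike in the usual online setting, the manager here knows all future prices, and the benchmark is a worst-case cost rather than the optimum in hindsight.

## 2. Formulation of Robust Lot-Sizing with Randomized Orders

There are $T$ periods. Demand in period $t$ takes one of finitely many nonnegative values $D_{t,i}$, one for each bin. The vector $\mathbf d_t$ lists the demands before period $t$. For each $t$ and $\mathbf d_t$ we are given a nonempty compact convex set $\mathcal P_t(\mathbf d_t)$ of distributions on the bins.

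In a *chi-square instance*, this set is determined by a threshold $\chi^2>0$ and a histogram with counts $N_{t,i}(\mathbf d_t)$ and total $n_t(\mathbf d_t)$. It consists of the probability vectors $\mathbf P$ with

$$\sum_i\frac{\big(N_{t,i}(\mathbf d_t)-n_t(\mathbf d_t)P_i\big)^2}{n_t(\mathbf d_t)P_i}\le\chi^2, \tag{1}$$

where $0/0$ is read as $0$.

The initial inventory $x_1$ is given. In period $t$ the manager raises the net inventory from $x$ to $y\ge x$. Demand $D$ then occurs, and shortages are backlogged. The cost of the period is

$$C_t(x,y,D)=K\,\mathbb I(y>x)+c_t(y-x)+h_t(y-D)^++b_t(D-y)^+.$$

We assume $K,h_t,b_t\ge0$ and $c_t>0$. The discount factor is $\theta\in(0,1]$, and there is no terminal cost.

A deterministic policy $\pi$ specifies an order quantity $q_t(\mathbf d_t)\ge0$ for every period and history. Let $C(\pi,\mathbf d)$ be its total discounted cost on the complete demand path $\mathbf d$. Let $\mathcal Q$ be the set of laws on paths obtained by choosing a conditional distribution from $\mathcal P_t(\mathbf d_t)$ for every $t$ and $\mathbf d_t$. The deterministic minimax value is

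$$V=\inf_\pi\max_{Q\in\mathcal Q}E_Q\,C(\pi,\mathbf d).$$

By robust dynamic programming (Iyengar 2005; Klabjan et al. 2013, Proposition 2.1), $V=V_1(x_1)$, where $V_{T+1}=0$ and

$$V_t(x,\mathbf d_t)=\inf_{y\ge x}\ \max_{\mathbf P\in\mathcal P_t(\mathbf d_t)}\sum_iP_i\Big(C_t(x,y,D_{t,i})+\theta V_{t+1}\big(y-D_{t,i},[\mathbf d_t,D_{t,i}]\big)\Big). \tag{2}$$

Define $\underline V_t$ by the same recursion with the infimum and the maximum interchanged, and put $\underline V=\underline V_1(x_1)$.

A randomized policy $\sigma$ is a lottery over finitely many deterministic policies, drawn independently of demand. We write $C(\sigma,\mathbf d)$ for its expected cost on the path $\mathbf d$, and we define

$$W=\inf_\sigma\max_{Q\in\mathcal Q}E_Q\,C(\sigma,\mathbf d).$$

**Proposition 2.1.** *We have $W=\max_{Q\in\mathcal Q}\inf_\pi E_Q\,C(\pi,\mathbf d)$ and $W\le\underline V\le V$.*

*Proof.* The set $\mathcal Q$ is compact, being a continuous image of a product of compact sets. A law belongs to $\mathcal Q$ exactly when, for every history $\mathbf d_t$, the vector of probabilities of its one-step extensions lies in the convex cone generated by $\mathcal P_t(\mathbf d_t)$. Hence $\mathcal Q$ is convex. The vectors $C(\sigma,\cdot)$ also form a convex set.

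For a bilinear function on two finite-dimensional convex sets, one of them compact, the infimum and supremum can be interchanged (Sion 1958). This gives the identity.

For fixed $Q$, the optimal expected cost satisfies (2) with $\mathbf P$ fixed to the conditional distribution chosen for $Q$. Backward induction shows that this cost is at most $\underline V$. Since a max-inf never exceeds the corresponding inf-max, another induction gives $\underline V\le V$. □

The identity shows that lotteries over infinitely many policies cannot do better than $W$.

Write $\bar K_t=\theta^{t-1}K$ and $\bar c_t=\theta^{t-1}c_t$. The *price spread* is $\Lambda=\max_t\bar c_t/\min_t\bar c_t$. Round each $\bar c_t$ up to an integer power of two, and list the distinct results as

$$g(1)>g(2)>\dots>g(L).$$

We call $L$ the number of *price classes*. Period $t$ has *rank* $v_t$ if its rounded price is $g(v_t)$, so cheaper periods have higher ranks. We have $\bar c_t\le g(v_t)<2\bar c_t$ and

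$$L\le\min\{T,\ \log_2\Lambda+2\}. \tag{3}$$

Suprema of ratios are always taken over instances in which the denominator is positive.

## 3. Derandomization of Ordering Policies

In this section we turn a randomized policy into a deterministic one. The deterministic policy copies the mean purchases of the randomized policy, with a safety factor. It may postpone some of them, provided that the total probability of the postponed orders stays bounded away from one. We first describe the procedure that decides when to buy, leaving holding costs aside.

Fix $\varepsilon\in(0,1/3)$ and let

$$\beta=\frac{\ln(L/\varepsilon)}{1-3\varepsilon},\qquad \rho_\varepsilon(L)=\max\left\{\frac{1+2\varepsilon}{1-\varepsilon}\,\beta,\ \frac4{\varepsilon^2}\right\}.$$

The procedure may be started in any period. In each period $t$ it receives numbers $\lambda_t\in[0,1]$ and $\mu_t\ge0$. They define a *request* of mass $\lambda_t$, size $\mu_t/\varepsilon$ and rank $v_t$.

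The procedure maintains a set of waiting requests, a reserve of stock for each rank, and a *record* $p$. Initially nothing is waiting, the reserves are empty, and $p=0$. Each rank $u>p$ has weight

$$w(u)=\frac\varepsilon L\,e^{\beta F(u)},$$

where $F(u)$ is the total mass of the waiting requests of rank at least $u$. In period $t$, with $v=v_t$, there are three cases.

- **Waiting.** If $v>p$ and $\sum_{p<u\le v}w(u)<1-\beta\lambda_t$, buy nothing and let the new request wait.
- **Promotion.** If $v>p$ and this inequality fails, serve the new request and all waiting requests of rank at most $v$ by buying their total size. Also buy $\varepsilon\bar K_t/g(u)$ units for reserve $u$, for every $u\le v$. Set $p=v$.
- **Use of a reserve.** If $v\le p$, serve the new request out of reserve $v$ if that reserve holds enough. Otherwise serve it by buying its size, and buy a further $\varepsilon\bar K_t/g(v)$ units for reserve $v$. We call such a purchase a *refill*.

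Let $z_t$ be the total quantity bought in period $t$.

**Lemma 3.1.** *After every period, the following statements hold, with sums taken over the periods processed so far.*

*(i) The waiting requests have total mass at most $1-3\varepsilon$.*

*(ii) The quantity $\sum_jz_j$ is at least the total size of the served requests.*

*(iii) $\sum_j\big(\bar K_j\mathbb I(z_j>0)+\bar c_jz_j\big)\le\rho_\varepsilon(L)\sum_j\big(\bar K_j\lambda_j+\bar c_j\mu_j\big)$.*

*Proof.* See Appendix A. □

To control holding costs, we cap cumulative purchases at a quantile and restart the procedure whenever the cap binds.

**Proposition 3.1.** *For every randomized policy $\sigma$ there is a deterministic policy $\pi$ such that $C(\pi,\mathbf d)\le\rho_\varepsilon(L)\,C(\sigma,\mathbf d)$ for every path $\mathbf d$.*

*Proof.* Fix a path. All probabilities in this proof refer to the lottery $\sigma$. Let $q_t$ be its random order in period $t$, and let $A_t=q_1+\dots+q_t$. Put

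$$\lambda_t=P(q_t>0),\qquad \mu_t=E[q_t],\qquad \bar a_t=\min\{a:P(A_t>a)\le\varepsilon\}.$$

These numbers depend only on $\mathbf d_t$. The caps $\bar a_t$ are nondecreasing, $\bar a_0=0$, and $P(A_t\ge\bar a_t)\ge\varepsilon$.

Run the procedure on the numbers $(\lambda_t,\mu_t)$. Define the cumulative orders of $\pi$ by $a_0=0$ and

$$a_t=\min\{a_{t-1}+z_t,\ \bar a_t\}.$$

Whenever $a_{t-1}+z_t>\bar a_t$, start a fresh copy of the procedure in period $t+1$.

The order $a_t-a_{t-1}$ depends only on $\mathbf d_t$ and lies in $[0,z_t]$. Applying Lemma 3.1(iii) to each copy shows that the setup and purchase costs of $\pi$ total at most $\rho_\varepsilon(L)$ times those of $\sigma$.

We claim that for every $t$,

$$P(A_t\ge a_t)\ge\varepsilon\qquad\text{and}\qquad P(A_t\le a_t)\ge\varepsilon. \tag{4}$$

The first inequality follows from $a_t\le\bar a_t$. The second is immediate if $a_t=\bar a_t$. Otherwise, suppose that the current copy started in period $s+1$, so that $a_s=\bar a_s$. Let $S$ be the set of periods whose requests this copy has served. By Lemma 3.1(ii),

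$$a_t\ge\bar a_s+\frac1\varepsilon\sum_{j\in S}\mu_j.$$

Therefore $A_t>a_t$ requires one of three events:

- $A_s>\bar a_s$, which has probability at most $\varepsilon$;
- $q_j>0$ for some waiting request $j$, which has probability at most $1-3\varepsilon$ by Lemma 3.1(i);
- $\sum_{j\in S}q_j>\varepsilon^{-1}\sum_{j\in S}\mu_j$, which has probability at most $\varepsilon$ by Markov's inequality.

These bounds sum to $1-\varepsilon$, which proves (4).

Let $\xi_t$ be the cumulative demand through period $t$ minus $x_1$. By (4),

$$E(A_t-\xi_t)^+\ge\varepsilon(a_t-\xi_t)^+,\qquad E(\xi_t-A_t)^+\ge\varepsilon(\xi_t-a_t)^+.$$

So the holding and backlog costs of $\pi$ are at most $1/\varepsilon\le\rho_\varepsilon(L)$ times those of $\sigma$. □

**Theorem 3.1.** *Every instance satisfies $V\le\max\{8\ln(4L),\,64\}\,W$. Moreover, uniformly over instances with $L\ge2$,*

$$V\le\big(\ln L+O(\sqrt{\ln L})\big)\,W.$$

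*In particular, $V\le(1+o(1))\,W\ln T$ as $T\to\infty$, and $V\le(1+o(1))\,W\ln\ln\Lambda$ as $\Lambda\to\infty$. All these bounds remain true with $\underline V$ in place of $W$.*

*Proof.* Taking worst-case expectations in Proposition 3.1 gives $V\le\rho_\varepsilon(L)W$. Choose $\varepsilon=1/4$ for the first bound, and $\varepsilon=\min\{1/4,\,2/\sqrt{\ln L}\}$ for the second. The rest follows from (3) and Proposition 2.1. □

## 4. Lower Bounds Based on the Chi-Square Test

Our examples share one mechanism. The manager sees a sequence of opportunities to buy a large lot cheaply. After each one, small demands send a signal that determines which later histograms apply. Against a deterministic policy, the adversary signals so that every purchase turns out to be too small. A large demand occurs only after $m$ opportunities that would each have sufficed to cover it. A lottery over $m$ policies can divide these opportunities among its members.

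We separate the combinatorial part from the inventory model. Consider a sequence of $J$ *slots*, each with a rank in $\{1,\dots,\ell\}$. A *script* makes successive *offers* at slots, and each offer receives an answer, $0$ or $1$. The next slot, or the decision to stop, is a function of the previous answers.

The *record* $p$ is the highest rank of an offer answered $1$, with $p=0$ if there is none. An answered offer is *open* as long as its rank exceeds the record. For $R\ge\max\{m,k\}$ and $k>0$, the script has *type* $(m,R,k)$ if the following conditions hold.

- **(S1)** Offers are made at increasing slots. No slot skipped since the previous offer, or since the start, has a higher rank than the new offer.
- **(S2)** There are at most $R$ offers. As soon as $m$ offers are open, the script stops, and we say that it *strikes*.
- **(S3)** Every run that stops without striking contains at least $k$ answers equal to $1$.

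We now build an instance from a script. Fix $\chi^2>0$, a minimum sample size $n_0\ge1$, and $\delta\in(0,1/4]$. Put

$$G=\frac R\delta,\qquad \gamma=\frac12\sqrt{\frac{\chi^2}{2n_0+\chi^2}}.$$

Let $r$ be the least odd integer such that $r$ independent trials, each with success probability $\frac12+\gamma$, have a majority of failures with probability at most $\delta/R$. By Hoeffding's inequality this probability is at most $e^{-2\gamma^2r}$. Hence $r=O(\log(R/\delta))$ for fixed $\chi^2$ and $n_0$.

Take any $T\ge J(r+1)$. Set $K=\theta=b_t=1$ and $h_t=x_1=0$. Each slot consists of $r$ signal periods followed by one demand period. Any remaining periods come last and have zero demand.

- **Prices.** The first period of a slot of rank $v$ has price $\delta G^{-v}$. Every other period has price $\delta$. A *lot* at this slot is an order of $G^v$ units in its first period. It costs $1+\delta$, including the setup.
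- **Signal periods.** There are two bins, with demands $0$ and $\eta=\delta/(2T^2)$, and each has $n_0$ observations. By (1), the probability of $\eta$ ranges over $[\frac12-\gamma,\frac12+\gamma]$. If the script makes an offer at this slot, its answer is $1$ when most of the $r$ demands equal $\eta$, and $0$ otherwise.
- **Demand periods.** The bins have demands $0,G,G^2,\dots,G^\ell$. The *prescribed* demand is $G^{p+1}$ if the script has just struck at this slot with record $p$, and $0$ otherwise. The histogram has $n'\ge\max\{n_0,\,2T^3G^\ell\chi^2/\delta\}$ observations, all in the prescribed bin. By (1), the admissible distributions are those giving that bin probability at least $n'/(n'+\chi^2)$.

At a strike some offer is open, so $p+1\le\ell$ and the prescribed bin exists. Each histogram is a function of past demand and has at least $n_0$ observations. The instance satisfies

$$L\le\ell+1,\qquad\Lambda\le G^\ell. \tag{5}$$

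Call an ordering rule *safe* if, whenever the script strikes, the rule has bought a lot at some open offer.

**Lemma 4.1.** *For a script of type $(m,R,k)$, this instance has the following properties.*

*(i) $V\ge(1-\delta)k$.*

*(ii) A safe rule has expected backlog cost at most $\delta$, even against an adversary that sees its orders.*

*(iii) Some uniform lottery over $m$ deterministic policies has worst-case cost at most $(1+2\delta)R/m$.*

*Consequently, $V/W\ge(1-3\delta)\,km/R$.*

*Proof.* (i) Fix a deterministic policy. Define the *window* of an offer as follows. It begins just after the first period of the previous offer's slot, or in period 1 for the first offer. It ends with the first period of the offer's own slot.

The adversary intends the answer $1$ if the policy orders in this window, and $0$ otherwise. This intention is determined by the demand history before the slot begins. In the slot's signal periods, the adversary gives the demand corresponding to the intended answer probability $\frac12+\gamma$. In other signal periods it uses probability $\frac12$. In demand periods it chooses the prescribed demand with certainty. This defines a law in $\mathcal Q$.

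With probability at least $1-\delta$, all answers are as intended. Consider that event. If the script does not strike, (S3) gives at least $k$ disjoint windows containing an order, so the cost is at least $k$.

Suppose instead that it strikes with record $p$. Each order up to the strike's demand period either lies in a window answered $1$, or comes after the last window and has price $\delta$. By (S1), its price is at least $\delta G^{-p}$ in both cases. Each unit of the demand $G^{p+1}$ is therefore bought at such a price or backlogged at cost $1$. The total cost is at least $\delta G=R\ge k$.

(ii) If every demand period has its prescribed demand, the lot bought at an open offer covers the strike, because its rank is at least $p+1$. The backlog cost is then at most $T^2\eta=\delta/2$. Some demand period deviates with probability at most $T\chi^2/n'$, and the backlog cost never exceeds $T^2G^\ell$. This contributes at most another $\delta/2$.

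(iii) Give each new offer the smallest label in $\{1,\dots,m\}$ not carried by an open offer. Such a label exists by (S2). Policy $j$ buys a lot at every offer labeled $j$ and makes no other purchase.

Open offers have distinct labels, so all $m$ policies are safe. Together they buy at most $R$ lots on any path. By (ii), their uniform lottery has worst-case cost at most $(1+\delta)R/m+\delta\le(1+2\delta)R/m$.

Finally, $W>0$ by (i) and Theorem 3.1, and $(1-\delta)/(1+2\delta)\ge1-3\delta$. □

### 4.1 Dependence on the Price Spread

The first script runs the potential argument of Section 3 in reverse. Each offer covers ranks of total weight about one, which is where the procedure switches from waiting to buying.

**Theorem 4.1.** *The supremum of $V/W$ over instances with at most $L$ price classes lies between $\ln L-O(\ln\ln L)$ and $\ln L+O(\sqrt{\ln L})$ as $L\to\infty$. The supremum over instances with price spread at most $\Lambda$ is*

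$$(1+o(1))\ln\ln\Lambda\qquad(\Lambda\to\infty).$$

*The horizon is unrestricted in both statements. For any fixed $\chi^2>0$ and $n_0$, the lower bounds hold for chi-square instances with threshold $\chi^2$ and at least $n_0$ observations in every histogram.*

*Proof.* The upper bounds are in Theorem 3.1. For an integer $U\ge4$, put

$$\tau=1/U,\qquad m=U^2,\qquad R=U^3,\qquad \ell=\big\lceil 2R(1+\tau)^m/\tau\big\rceil\le2U^4e^U+1.$$

*Ranks of the offers.* For $p<u\le\ell$, let $H(u)$ be the number of open offers of rank at least $u$. Define

$$w(u)=\tau(1+\tau)^{H(u)-m}\le\tau,\qquad \Phi=\sum_{u>p}w(u).$$

The next offer has the smallest rank $v$ for which $\sum_{p<u\le v}w(u)\ge1$. This sum is then at most $1+\tau$. The script continues until it strikes or has made $R$ offers.

An answer $0$ multiplies these weights by $1+\tau$, so it raises $\Phi$ by an amount in $[\tau,\tau(1+\tau)]$. An answer $1$ removes them and leaves the other weights unchanged, so it lowers $\Phi$ by at most $1+\tau$. The initial value $\Phi_0$ is at least $2R$. Thus $\Phi\ge1$ before each offer, and the required rank exists.

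*Number of answers equal to $1$.* Every increase in a surviving weight $w(u)$ was caused by an offer of rank at least $u>p$, and that offer is still open. There are at most $m$ open offers, so

$$\Phi\le\Phi_0+m\tau(1+\tau)$$

at all times. If a run has $R$ offers, of which $i$ are answered $1$, it follows that

$$\tau(R-i)-(1+\tau)i\le m\tau(1+\tau).$$

Hence $i\ge k:=(R-2m)/(U+2)$, which is (S3).

*Positions of the offers.* The ranks were chosen adaptively, but the sequence of prices must be fixed in advance. Let $B=R+1$ and use the slots $1,\dots,B^\ell-1$. The rank of a slot is one plus its number of trailing zeros in base $B$. Place an offer of rank $v$ at the first multiple of $B^{v-1}$ after the previous offer's slot, starting from $0$.

This operation sets the last $v-1$ digits to zero and adds one to the next digit. Each offer raises the digit sum by at most one, so no carry occurs during $R$ offers. The chosen slot therefore exists and has rank exactly $v$. The skipped slots are not multiples of $B^{v-1}$ and have lower ranks. This proves (S1).

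Apply Lemma 4.1 with $\delta=1/U$ to obtain

$$\frac VW\ge\Big(1-\frac3U\Big)\frac{U(U-2)}{U+2}\ge U-7.$$

By (5), the instance has at most $2U^4e^U+2$ price classes, and its spread is at most $U^{4\ell}$. Thus $\ln L$ and $\ln\ln\Lambda$ are both at most $U+O(\ln U)$. Choosing the largest $U$ permitted by a given bound on $L$ or $\Lambda$ completes the proof. □

### 4.2 Dependence on the Horizon

The preceding instances have very long horizons. A tree gives a much shorter sequence of slots, at the expense of the leading constant. It also shows exactly how much a lottery over $m$ policies can gain.

**Theorem 4.2.** *(a) The supremum of $V/W$ over instances with $T$ periods lies between $\frac12\log_2T-O(\log\log T)$ and $(1+o(1))\ln T$ as $T\to\infty$.*

*(b) For each $m$, the supremum of the ratio of $V$ to the worst-case cost of a lottery over $m$ deterministic policies, taken over all instances and all such lotteries, equals $m$.*

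*In both parts, the lower bounds hold for chi-square instances with any fixed $\chi^2>0$ and minimum sample size $n_0$. The constant in the $O(\cdot)$ term may depend on these two numbers.*

*Proof.* Take an ordered forest of $R$ complete $d$-ary trees, each with $m$ levels. The slots are its nodes in preorder, and the rank of a node is its position in postorder.

The first offer is at the first root. After an answer $1$, move to the first slot beyond the current node's subtree. After an answer $0$, move to the current node's first child. Stop at a strike or after $R$ offers.

A node is skipped only if it has an ancestor answered $1$. Hence all ancestors of an offered node were offered and answered $0$. Every earlier node that is not an ancestor has a lower rank than the offered node, while its ancestors have higher ranks. So if a leaf is answered $0$, it and its $m-1$ ancestors are open, and the script strikes. Each tree that is entered uses at least one offer, so $R$ trees suffice. The script is therefore well defined. Skipped nodes precede the next offer in postorder, which gives (S1).

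Consider a run with $R$ offers, of which $z$ are answered $0$. Apart from the last offered node and its ancestors, every node answered $0$ has had all $d$ children offered. Hence $R\ge d(z-m)$. Condition (S3) holds with $k=R(1-1/d)-m$, provided this is positive. Lemma 4.1 gives

$$\frac VW\ge(1-3\delta)\,m\Big(1-\frac1d-\frac mR\Big), \tag{6}$$

and the same bound holds with $W$ replaced by the worst-case cost of a lottery over $m$ policies.

For (a), take $m\ge4$, $d=2$, $R=m^2$ and $\delta=1/m$. The right side of (6) is at least $m/2-3$. The construction needs at most $m^22^m(r+1)$ periods, with $r=O(\log m)$. We can therefore take $m=\log_2T-O(\log\log T)$. The upper bound is in Theorem 3.1.

For (b), let $d,R\to\infty$ and $\delta\to0$ in (6). Conversely, some member of any lottery over $m$ policies has probability at least $1/m$. Its cost on each path is at most $m$ times that of the lottery. □

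### 4.3 Interchanging the Minimum and the Maximum

So far the manager's inventory has been hidden from the adversary. We now show that hiding only the current order already produces a gap of the same order of magnitude. The signal must then be sent within one period, which is why this example uses a large threshold.

**Theorem 4.3.** *For every integer $m\ge1$ there is a chi-square instance, with a threshold depending on $m$, such that $T=4^m$, $\Lambda\le(12m^2)^{T}$ and*

$$\frac V{\underline V}\ge\frac m2=\frac14\log_2T.$$

*Consequently, the supremum of $V/\underline V$ is $\Theta(\log T)$ over instances with at most $T$ periods, and $\Theta(\log\log\Lambda)$ over instances with price spread at most $\Lambda$.*

*Proof.* Take a complete binary tree with $2m-1$ levels. The slots are its nodes in preorder, and the ranks are their positions in inorder. Start at the root. Move to the left child after an answer $0$ and to the right child after an answer $1$. Stop when either answer has occurred $m$ times.

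An offer answered $0$ has a higher rank than all later offers and than all earlier offers answered $1$. Thus the open offers are exactly those answered $0$, and they remain open. A move to the right skips only nodes of lower rank. This is a script of type $(m,2m-1,m)$.

Let $\delta=1/(6m)$ and $n_0=1$. Choose $\chi^2$ so large that $\frac12-\gamma\le\delta/(2m-1)$, which makes $r=1$. There are fewer than $4^m/2$ slots, so we may take $T=4^m$. The bound on $\Lambda$ follows from (5), and Lemma 4.1(i) gives $V\ge(1-\delta)m$.

Let the adversary choose, in each period, a maximizing distribution in the recursion for $\underline V_t(x_t,\mathbf d_t)$. By backward induction, every ordering rule, randomized or not, has expected cost at least $\underline V$ against this adversary. Its choice may depend on the inventory but not on the current order.

Call the manager *covered* once she has bought a lot at an offer that was answered $0$. Consider the following rule. When covered, she never orders again. When uncovered, with $j$ answers $0$ so far, she buys a lot at the current offer with probability $1/(m-j)$, using a fresh coin. The probability is one when $j=m-1$, so the rule is safe.

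Suppose she is uncovered after $i$ answers $1$ and $j$ answers $0$, where $i\le m$ and $j<m$. We claim that her expected number of further orders is at most

$$\varphi(i,j)=\frac{2m-1-i-j}{m-j}.$$

This holds for $i=m$, since the script has stopped. For $i<m$ we use backward induction, noting that the next answer is conditionally independent of her coin. If that answer is $1$, the expected number is at most

$$\frac1{m-j}+\varphi(i+1,j)=\varphi(i,j).$$

If it is $0$ and $j<m-1$, the expected number is at most

$$\frac1{m-j}+\frac{m-j-1}{m-j}\,\varphi(i,j+1)=\varphi(i,j).$$

If it is $0$ and $j=m-1$, she orders once, and $1\le\varphi(i,m-1)$. This proves the claim.

By Lemma 4.1(ii),

$$\underline V\le(1+\delta)\varphi(0,0)+\delta\le(1+2\delta)\frac{2m-1}m.$$

Hence $V/\underline V\ge(1-3\delta)m^2/(2m-1)=m/2$. The matching upper bounds are in Theorem 3.1. □

## 5. Conclusions and Extensions

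We have determined how far randomization can improve the optimal $(s,S)$ policy in robust lot-sizing with history-dependent histograms. With a single setup cost and varying prices the improvement is unbounded, and its largest value is asymptotic to $\ln\ln\Lambda$. The same factor measures how far the robust cost can exceed the optimal cost of every Bayesian model consistent with the histograms. Since this function grows very slowly, very large gains require extreme price variation.

Proposition 3.1 holds path by path. The bound on $V/W$ therefore extends to any family of demand laws in place of $\mathcal Q$, including the family in which one unknown distribution is used in all periods.

Two questions remain open. We have not determined the leading constant in terms of the horizon, for which our bounds are $1/(2\ln2)$ and $1$ times $\ln T$. We also do not know whether the ratio is unbounded when the histograms are independent of past demand, or are updated by a moving window.

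## A. Appendix: Proof of Lemma 3.1

Every waiting request has rank above the current record. In period $t$, write $x=\beta\lambda_t$.

*Part (i).* Initially each weight is $\varepsilon/L\le1$. In a waiting step, the weights $w(u)$ with $p<u\le v$ are multiplied by $e^x$. Their sum beforehand is less than $1-x$, so afterwards each is at most $(1-x)e^x\le1$. A promotion leaves the weights above the new record unchanged, and using a reserve changes no weight. Thus all weights stay at most one.

If $p=L$, nothing is waiting. Otherwise the waiting mass is $F(p+1)$, and $w(p+1)\le1$ gives

$$F(p+1)\le\frac{\ln(L/\varepsilon)}\beta=1-3\varepsilon.$$

*Part (ii).* Each served request is either bought directly or taken from stock previously bought for a reserve.

*Part (iii).* We bound three kinds of cost separately.

*Setups and reserve purchases at promotions.* Let $\Phi=\sum_{u>p}w(u)$. It starts at $\varepsilon$ and is always nonnegative. A waiting step raises it by at most $(1-x)(e^x-1)\le x$. A promotion changes it by at most $x-1$. The third case leaves it unchanged.

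So the number $\nu$ of promotions up to any time satisfies $\nu\le\varepsilon+\beta\sum_j\lambda_j$. Since $\nu$ is a nonnegative integer, this implies

$$(1-\varepsilon)\nu\le\beta\sum_j\lambda_j.$$

This holds for every initial segment of periods, and $\bar K_t$ is nonnegative and nonincreasing. Summation by parts gives

$$\sum_{\text{promotions }t}\bar K_t\le\frac\beta{1-\varepsilon}\sum_j\bar K_j\lambda_j.$$

At a promotion of rank $v$, the additions to the reserves cost at most

$$\varepsilon\bar K_t\sum_{u\le v}\frac{g(v)}{g(u)}\le2\varepsilon\bar K_t,$$

because the $g(u)$ are distinct powers of two. Setups and reserve purchases at promotions therefore cost at most

$$\frac{1+2\varepsilon}{1-\varepsilon}\,\beta\sum_j\bar K_j\lambda_j. \tag{7}$$

*Setups and reserve purchases at refills.* Consider a refill of reserve $v$ in period $t$. Let $s<t$ be the last period in which that reserve received stock. Such a period exists because $v\le p$. After period $s$ the reserve held at least $\varepsilon\bar K_s/g(v)\ge\varepsilon\bar K_t/g(v)$.

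Only requests of rank $v$ draw on this reserve, and it cannot meet request $t$. Hence

$$\sum_{s<j\le t,\ v_j=v}\frac{\mu_j}\varepsilon>\frac{\varepsilon\bar K_t}{g(v)}.$$

Since $g(v)<2\bar c_j$ for these $j$, we obtain

$$\bar K_t\le\frac2{\varepsilon^2}\sum_{s<j\le t,\ v_j=v}\bar c_j\mu_j.$$

Different refills use disjoint sets of indices $j$. The setup and reserve purchase at a refill cost at most $(1+\varepsilon)\bar K_t$. Their total is therefore at most

$$\frac{2(1+\varepsilon)}{\varepsilon^2}\sum_j\bar c_j\mu_j. \tag{8}$$

*Direct purchases for requests.* Request $j$ is bought at most once, in a period of rank at least $v_j$. The discounted price paid is at most $g(v_j)<2\bar c_j$. These purchases cost at most

$$\frac2\varepsilon\sum_j\bar c_j\mu_j. \tag{9}$$

The coefficients in (8) and (9) sum to $(2+4\varepsilon)/\varepsilon^2\le4/\varepsilon^2$. Adding (7) proves (iii). □

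## References

Ahmed, S., U. Cakmak, A. Shapiro. 2007. Coherent risk measures in inventory problems. *European Journal of Operational Research* **182**, 226-238.

Alon, N., B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. 2009. The online set cover problem. *SIAM Journal on Computing* **39**, 361-370.

Ben-David, S., A. Borodin, R. Karp, G. Tardos, A. Wigderson. 1994. On the power of randomization in on-line algorithms. *Algorithmica* **11**, 2-14.

Delage, E., D. Kuhn, W. Wiesemann. 2019. "Dice"-sion-making under uncertainty: When can a random decision reduce risk? *Management Science* **65**, 3282-3301.

Delage, E., A. Saif. 2022. The value of randomized solutions in mixed-integer distributionally robust optimization problems. *INFORMS Journal on Computing* **34**, 333-353.

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* **30**, 257-280.

Klabjan, D., D. Simchi-Levi, M. Song. 2013. Robust stochastic lot-sizing by means of histograms. *Production and Operations Management* **22**, 691-710.

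Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* **2**, 285-318.

Meyerson, A. 2005. The parking permit problem. *Proceedings of the 46th IEEE Symposium on Foundations of Computer Science*.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* **53**, 780-798.

Notzon, E. 1970. Minimax inventory and queueing models. Technical Report No. 7, Department of Operations Research, Stanford University.

Scarf, H. 1960. The optimality of $(s,S)$ policies in the dynamic inventory problem. *Mathematical Methods in the Social Sciences*. Stanford University Press.

Shapiro, A., Y. Li. 2024. Distributionally robust stochastic optimal control. arXiv:2406.05648.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics* **8**, 171-176.

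Wiesemann, W., D. Kuhn, B. Rustem. 2013. Robust Markov decision processes. *Mathematics of Operations Research* **38**, 153-183.
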